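# Robust Mistakes without Tight Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ba (2025) shows that a model without traps survives every competing model under Bayes factor switching only if its prior is tight around self-confirming parameters. We ask whether this result extends from models to behavior: without tightness, can some competitor end a self-confirming mistake almost surely? We study a myopic agent whose finite, identifiable model has a strict self-confirming equilibrium. With finitely many outcomes and nondegenerate payoffs, the extension fails. The true model never suffices. Some mistakes, at any given prior and any switching threshold above 1, last forever with probability bounded away from zero over all competitors. With two actions, we identify the largest set of parameters on which tightness protects the mistake. It is a connected component of a graph defined by the model's predictions and payoffs. With continuous outcomes and unbounded losses, by contrast, Ba's threshold is exact for behavior as well.

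## 1 Introduction

A wrong model is costly because of the actions it recommends. An adviser who persuades someone to give up such a model has achieved little if she goes on acting as before.

Ba (2025) studies an agent who compares her initial model with a competitor. She switches when the Bayes factor exceeds $\alpha$ and returns when it falls below $1/\alpha$. For $\alpha>1$ and models without traps, Ba's Theorem 2 says that the initial model survives every competitor with positive probability exactly when the prior is *tight*: parameters that support stable self-confirming equilibria have mass at least $1/\alpha$. A natural strengthening would say that, when tightness fails, a suitable competitor also ends the equilibrium behavior. Her proof does not give this, because its competitor puts almost all its weight on the parameters that sustain that behavior.

How far can the theorem be strengthened? We fix a myopic agent with a finite, identifiable model and a prior $\pi$. An action $a$ is a strict self-confirming equilibrium, supported by a parameter $\hat\omega$. The action is *robust* if, against every competitor, the agent settles on it with positive probability. It is *removable* if some competitor makes her stop playing it almost surely. Ba's argument gives robustness when $\pi(\hat\omega)\ge1/\alpha$. Table 1 summarizes our results. There, $B$ is the set of parameters that recommend $a$, the sets $\{\hat\omega\}\subseteq K^{\to}\subseteq K\subseteq B$ are defined in Section 4, and the positive constants $c_0,\kappa,\rho$ do not depend on $\pi$ or $\alpha$.

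| Outcomes | Actions | Robust if | Removable if |
|---|---|---|---|
| finite | any number | $\pi(K^{\to})\ge1/\alpha$ | not addressed |
| finite | two | $\pi(K)\ge1/\alpha$ | $\pi(K)<c_0\alpha^{-\kappa}$ |
| two | two | $\pi(B)\ge1/\alpha$ | $\pi(B)<\rho/\alpha$ |
| continuous, unbounded losses | any number | $\pi(\hat\omega)\ge1/\alpha$ | $\pi(\hat\omega)<1/\alpha$ |

Table 1: Conditions on the prior. The first three rows also assume nondegenerate payoffs.

The first three theorems concern finite outcomes. Theorem 1 shows that the true model never removes $a$. A competitor can do so only by including a false, pessimistic prediction about $a$ itself. Theorem 2 shows that parameters which are *wrong* about $a$ can count toward tightness. When their mass and that of $\hat\omega$ together exceed $1/\alpha$, the probability of the mistake has a positive lower bound that is uniform over competitors. Theorem 3 shows that, with two actions, $K$ is the largest set of parameters that can count.

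The results reverse one lesson of prior tightness. Adding inaccurate parameters dilutes the prior and makes a model easier to displace. But it can enlarge $K$, so that a removable mistake becomes robust at every prior. Finally, Theorem 4 shows that the strengthening does hold when a competitor can warn of arbitrarily large losses.

Section 2 gives an example and Section 3 the framework. Sections 4 to 6 state the results, and Section 7 lists what remains open. All proofs are in the appendices.

**Related Literature.** The framework is Ba's (2025), and Lemma 2 below is her martingale argument applied to a larger set of parameters. She remarks that with endogenous data the strongest competitor may be misleading; Theorem 1 shows that any competitor that removes the action must be. Cho and Kasa (2015) and Fudenberg and Lanzani (2023) study the survival of models under other selection rules. Jin (2026) studies selection among models with a continuum of parameters, including under Ba's rule. Schwartzstein and Sunderam (2021) study persuaders who propose models to fit given data.

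The closest result on behavior is due to Slivkins, Xu, and Zuo (2025). They show that a greedy learner, whose fixed hypothesis class contains the truth, gets stuck with positive probability at a "decoy," which is a suboptimal self-confirming equilibrium. Theorem 1 is an analogue for a switcher. Their learner has no prior and starts with a sample from every action. Here the competitor and its prior are adversarial, and they may divert the agent before she has much experience with $a$. Theorems 2 and 3 address this obstacle.

We borrow several tools. Changing measure to an environment in which $a$ is optimal goes back to Lai and Robbins (1985). The divergence in (2) is that of Burnetas and Katehakis (1996). Frick, Iijima, and Ishii (2023) use powers of likelihood ratios as supermartingales in misspecified learning. The rare disasters in Theorem 4 follow Bahadur and Savage (1956).

## 2 Motivating Example

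A seller chooses between an old pitch $a$ and a new pitch $b$. They produce a sale with probabilities $0.5$ and $0.7$. She believes that the old pitch succeeds with an unknown probability $x\in\{0.30,0.31,\dots,0.90\}$ and the new one with probability $x-0.2$. Her prior is uniform and $\alpha=20$.

The old pitch is self-confirming at $x=0.5$. This parameter has mass $1/61<1/20$, so her model is not globally robust. Ba's competitor puts nearly all its weight on $x=0.5$ and the rest on the truth. The seller adopts it almost surely, and she never tries the new pitch.

If the competitor is the true model, she does try the new pitch. But a spell of bad luck can then look like evidence for her original view. She returns to the old pitch, on which the two models come to agree, and she may stay there forever.

A cleverer competitor might prepare for such a spell. To keep her at the new pitch while it succeeds only 30 percent of the time, the competitor must claim that the old pitch is worse still. Enough experience with the old pitch refutes that claim, and no competitor can be sure of preventing her from gaining it. Our results imply that, for each full-support prior and each $\alpha>1$, there is $\varepsilon>0$ such that she settles on the old pitch with probability at least $\varepsilon$ against every competitor.

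## 3 Framework

### 3.1 Basic Setup

In each period $t=0,1,\dots$, an agent chooses $a_t$ from a finite set $\mathcal A$ with at least two elements and observes $y_t\in\mathcal Y$. Except in Section 6, $\mathcal Y$ is finite and payoffs $u(a_t,y_t)$ are normalized to lie in $[0,1]$. A data-generating process (DGP) $q$ assigns a full-support distribution $q(\cdot|b)$ to each action $b$. Write $U(b,q)$ for the expected payoff of $b$ under $q$. Outcomes are drawn independently, given actions, from the true DGP $q^*$.

A model is a finite set of DGPs with a full-support prior. The initial model $\theta$ has DGPs $\{q_\omega\}_{\omega\in\Omega}$ and prior $\pi$. A *competitor* $\theta'$ is any model, with parameters $\Omega'$ and prior $\pi'$. The *true model* consists of $q^*$ alone. We identify a parameter with its DGP.

### 3.2 The Switcher's Problem

Let $\ell_t(q)=\prod_{s<t}q(y_s|a_s)$ and $\ell_t(\theta)=\sum_\omega\pi(\omega)\ell_t(\omega)$, and define $\ell_t(\theta')$ likewise. The Bayes factor is $\lambda_t=\ell_t(\theta')/\ell_t(\theta)$. The model in use, $m_t$, starts at $\theta$. It changes to $\theta'$ when $\lambda_t>\alpha$ and back to $\theta$ when $\lambda_t<1/\alpha$, where $\alpha\ge1$. Hence

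$$m_t=\theta\ \Rightarrow\ \lambda_t\le\alpha,\qquad m_t=\theta'\ \Rightarrow\ \lambda_t\ge1/\alpha.\tag{1}$$

Both models are updated on all data by Bayes' rule, and $\pi_t$ denotes the posterior on $\Omega$. The agent maximizes her current expected payoff under $m_t$. Each model comes with a fixed tie-breaking rule. A *$\theta$-modeler* is an agent who always uses $\theta$.

### 3.3 Persistence and Robustness

Fix an action $a$, and write

$$p_\omega=q_\omega(\cdot|a),\qquad V(p)=\sum_yp(y)u(a,y),\qquad v_\omega=\max_{b\ne a}U(b,\omega).$$

The parameters that recommend $a$ form the set $B=\{\omega\in\Omega:V(p_\omega)>v_\omega\}$. We maintain the following assumption through Section 5.

**Assumption 1.**
*(i) Distinct parameters in $\Omega$ predict distinct distributions after every action.*
*(ii) Some $\hat\omega\in B$ satisfies $p_{\hat\omega}=q^*(\cdot|a)$.*
*(iii) For each $\omega\in\Omega$, $V(p_\omega)\ne v_\omega$ and $\min_yu(a,y)<v_\omega$.*

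Part (i) is Ba's identifiability condition. Part (ii) says that $a$ is a strict self-confirming equilibrium. We call $a$ a *mistake* if it is suboptimal under $q^*$. Part (iii) is the nondegeneracy condition. It rules out indifference and ensures that a bad enough prediction about $a$ would make $a$ unattractive.

**Definition 1.** Action $a$ *persists* against a competitor if, with positive probability, $a_t=a$ for all large $t$. It is *robust* if it persists against every competitor, and *uniformly robust* if this probability is bounded away from zero over all competitors. A competitor *removes* $a$ if $a$ is played finitely often almost surely, and $a$ is *removable* if such a competitor exists.

In Ba's terminology, the model $\theta$ persists if, with positive probability, $m_t=\theta$ for all large $t$. If $a$ is robust, then $\theta$ persists against every competitor that never recommends $a$.

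## 4 Main Results

### 4.1 Can the Truth Remove a Mistake?

**Theorem 1.** *For every prior and every $\alpha\ge1$, action $a$ persists against any competitor all of whose DGPs $q$ satisfy $U(a,q)>v_{\hat\omega}$. In particular, if $a$ is a mistake, then $\theta$ persists against the true model.*

Thus a competitor that removes $a$ must contain a DGP that understates the true payoff of $a$ by at least $V(p_{\hat\omega})-v_{\hat\omega}$. The result relies on the agent's ability to switch back. In Section 2, an irreversible switch to the truth would end the mistake.

### 4.2 When Can No Competitor Remove It?

We now allow competitors that make such pessimistic claims. For $\omega\in B$, let

$$S_\omega=\{p\in\Delta\mathcal Y:V(p)\le v_\omega\}.$$

These are the predictions about $a$ that could deter an agent who believes $\omega$ about the other actions. A *sample* is a vector $N\in\mathbb R_+^{\mathcal Y}$ of counts or frequencies. Its likelihood under $p$ is $p^N=\prod_yp(y)^{N(y)}$, with $0^0=1$.

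**Definition 2.** A sample $N$ *vindicates* $\omega\in B$ if $p_\omega^N>p^N$ for every $p\in S_\omega$.

For $j,k\in B$, write $j\to k$ if $p_j$, viewed as a sample, vindicates $k$. In terms of Kullback–Leibler divergence, this means

$$\mathrm{KL}(p_j\|p_k)<\min_{p\in S_k}\mathrm{KL}(p_j\|p).\tag{2}$$

In particular, $j\to j$. Let $K^{\to}$ be the set of parameters from which a chain of arrows leads to $\hat\omega$.

**Theorem 2.** *If $\pi(K^{\to})\ge1/\alpha$, then $a$ is robust. If $\pi(K^{\to})>1/\alpha$, then $a$ is uniformly robust.*

The mass of $\hat\omega$ may be arbitrarily small. All other members of $K^{\to}$ mispredict the outcomes of $a$, but they protect it in the early periods. Because they carry enough prior mass, the competitor cannot prevent a long initial spell in which the agent plays $a$ and the data resemble some $j\in K^{\to}$. If $j\to k$, this spell discredits every pessimistic alternative to $k$. The data can then come to resemble $k$ while the agent continues to play $a$, and so on until they resemble $\hat\omega$. Each spell is finite and so has positive probability. After the last one, the true DGP supplies the confirming data.

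### 4.3 Which Parameters Can Count toward Tightness?

Suppose now that $\mathcal A=\{a,b\}$. Say that $j,k\in B$ are *linked* if some sample vindicates both. Let $K$ be the connected component of $\hat\omega$ in this graph. Every arrow is a link, so $K^{\to}\subseteq K$. Let $\rho$ be the least mass on $B$ among beliefs over $\Omega$ at which $a$ is optimal. Assumption 1(iii) and compactness give $\rho>0$.

**Theorem 3.** *Suppose there are two actions.*

*(i) If $\pi(K)\ge1/\alpha$, then $a$ is robust. If $\pi(K)>1/\alpha$, then $a$ is uniformly robust.*

*(ii) There are a competitor and constants $c_0>0$ and $\kappa\ge1$, all independent of $\pi$ and $\alpha$, such that the competitor removes $a$ whenever $\pi(K)<c_0\alpha^{-\kappa}$.*

*(iii) If $\pi(B)<\rho/\alpha$, then some competitor ensures that $a$ is never played.*

**Corollary 1.** *Suppose there are two actions and $\alpha>1$, and let $D\subseteq\Omega$. Then $a$ is robust at every prior with $\pi(D)\ge1/\alpha$ if and only if $D\subseteq K$. In particular, $a$ is robust at every prior if and only if $K=\Omega$.*

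Part (i) uses the agent's returns to $a$. As long as her experience with $a$ strongly vindicates some parameter, suitable outcomes of $b$ bring her back to $a$. That experience can therefore drift along any chain of links. For part (ii), a separation argument turns each missing link into a pair of pessimistic predictions. A competitor built from these pairs diverts the agent before her experience can cross into $K$.

## 5 Applications

### 5.1 Success and Failure

**Proposition 1.** *With two actions and two outcomes, $K=B$. Hence $a$ is robust if $\pi(B)\ge1/\alpha$ and removable if $\pi(B)<\rho/\alpha$.*

Up to the factor $\rho$, what matters is the agent's prior confidence that $a$ is the better action. In Section 2, $B=\Omega$, so Theorem 3(i) proves the claim made there.

The constant $1/\alpha$ cannot be lowered in general. Let the payoff be the indicator of success. Let $\hat\omega$ predict success rates $(0.5,\,0.5-\epsilon)$ for $(a,b)$, and let the only other parameter predict $(0.3,\,0.6)$. Then $\rho=0.3/(0.3+\epsilon)$, which tends to 1 as $\epsilon\to0$.

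### 5.2 Model Size

Let $\mathcal Y=\{0,\frac12,1\}$ and let the payoff equal the outcome. Parameter $x$ predicts

$$(x,\ 1-2x,\ x)\ \text{ for }a,\qquad(0.4+x/2,\ 0.6-x,\ x/2)\ \text{ for }b.$$

Every parameter values $a$ at $0.5$ and $b$ at $0.3$, so the parameters differ only about risk. The truth agrees with $x=0.05$ on $a$ and is $(0.1,0.2,0.7)$ on $b$. Thus $a$ is a mistake.

**Proposition 2.** *Fix $\alpha>1$.*

*(i) If $\Omega=\{0.05,0.45\}$, then $a$ is removable whenever $\pi(0.05)$ is small enough.*

*(ii) If $\Omega=\{0.05,0.09,\dots,0.45\}$, then $a$ is uniformly robust at every prior.*

The nine added parameters are all false, may have arbitrarily small total mass, and never affect a $\theta$-modeler's choices. They make the mistake robust because they leave no intermediate data that a pessimistic competitor explains better.

## 6 Extensions

**Unbounded Losses.** Let $\mathcal Y=\mathbb R^d$. All DGPs now have positive continuous densities, integrable payoffs, and log-likelihood ratios against $q^*$ that are square-integrable under $q^*$. Sums over outcomes become integrals.

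**Theorem 4.** *Suppose that Assumption 1(i) and (ii) hold and that $u(a,\cdot)$ is continuous and unbounded below. For any finite action set and any $\alpha\ge1$, action $a$ is robust if $\pi(\hat\omega)\ge1/\alpha$ and removable otherwise.*

Here a competitor can discourage $a$ by predicting a very rare, very large loss. This costs almost nothing in fit, so other parameters no longer protect $a$. Ba's necessary condition then extends to behavior with no change in the constant.

## 7 Concluding Remarks

With finitely many outcomes, a failure of prior tightness lets a competitor displace a model but need not let any competitor end its mistake. Three questions remain open. With three or more actions, we have only a sufficient condition. With two actions, we have identified the relevant set of parameters but have not classified every prior with $c_0\alpha^{-\kappa}\le\pi(K)<1/\alpha$. Finally, our uniform lower bound on the probability of the mistake depends on the prior and can be extremely small. We have not determined its best value.

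## A Auxiliary Definitions and Results

### A.1 Histories and Measures

Let $\mathbb P$ and $\mathbb P^\omega$ be the laws of the switcher's history when outcomes follow $q^*$ and $q_\omega$. Let $\mathbb Q^\omega$ be the law of a $\theta$-modeler's history under $q_\omega$. Under each law, the outcomes of successive plays of $a$ can be taken to be the terms of an i.i.d. sequence.

Let $\underline q>0$ be the least probability assigned to any outcome by $q^*$ or by a parameter of $\theta$. A finite history $h$ is *feasible* if its actions are those the switcher would choose. It then has probability at least $\underline q^{|h|}$ under $\mathbb P$ and under each $\mathbb P^\omega$, $\omega\in\Omega$.

A *bounded extension* of $h$ is a feasible extension whose length has an upper bound that depends on $|h|$ but not on the competitor. There are finitely many histories of each length, so a competitor-free bound that depends on $h$ itself also qualifies.

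We use Ville's inequality: a nonnegative martingale $X$ satisfies $\Pr(\sup_tX_t>z)\le X_0/z$. We also use that, for distinct $k,\omega\in\Omega$,

$$\ell_t(k)/\ell_t(\omega)\to0\quad\text{a.s. under }\mathbb P^\omega\text{ and }\mathbb Q^\omega.\tag{3}$$

Indeed, the square root of this ratio has mean at most $\beta^t$, where $\beta=\max_b\sum_y\sqrt{q_k(y|b)q_\omega(y|b)}<1$ by identifiability.

### A.2 Margins

For $\omega\in B$ and $\eta\ge0$, let $S^\eta_\omega=\{p\in\Delta\mathcal Y:V(p)\le v_\omega+\eta\}$, and define the *margin*

$$\Gamma_\omega(N)=\ln p_\omega^N-\ln\max_{p\in S_\omega^\eta}p^N.$$

It is finite because $S_\omega$ contains a full-support distribution, by Assumption 1(iii). It is positively homogeneous. Writing $|N|=\sum_yN(y)$, it also satisfies

$$\Gamma_\omega(N+N')\ge\Gamma_\omega(N)+\Gamma_\omega(N'),\qquad\Gamma_\omega(N)\ge|N|\ln\underline q.\tag{4}$$

Consequently, if $p$ is a full-support distribution,

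$$N_n/n\to p\ \text{ and }\ \Gamma_\omega(p)>0\quad\Longrightarrow\quad\Gamma_\omega(N_n)\to\infty.\tag{5}$$

To see this, take $\epsilon$ small, write $N_n$ as $(1-\epsilon)np$ plus an eventually nonnegative remainder, and apply (4).

At $\eta=0$, a positive margin is the same as vindication. If a sample vindicates two parameters, then by (4) so does any slightly larger rational sample, and hence so does an integer sample. Choose such an integer sample $J_{jk}$ for every linked pair.

For fixed $N$, compactness shows that the margin converges to its value at $\eta=0$ as $\eta\downarrow0$. We can therefore fix $\eta>0$ so small that:

- $\Gamma_k(p_j)>0$ for every arrow $j\to k$;
- $\Gamma_j(J_{jk})>0$ and $\Gamma_k(J_{jk})>0$ for every link.

Any smaller $\eta>0$ also works. Since $\omega\to\omega$, we have $v_\omega+\eta<V(p_\omega)\le1$ for all $\omega\in B$.

Call a DGP $q$ *$\omega$-pessimistic* if $q(\cdot|a)\in S^\eta_\omega$. Let $N_b$ count the outcomes of action $b$ in history $h$, and put

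$$F_\omega(h)=\prod_{b\ne a}\frac{\max_{r\in\Delta\mathcal Y}r^{N_b}}{q_\omega(\cdot|b)^{N_b}},\qquad R_\omega(h)=e^{-\Gamma_\omega(N_a)}F_\omega(h).$$

Then $R_\omega(h)$ bounds the likelihood ratio of every $\omega$-pessimistic DGP against $\omega$. If $h$ has $n$ plays of actions other than $a$, then $1\le F_\omega(h)\le\underline q^{-n}$.

Finally, define

$$Z_t^\omega=\frac{\sum_{k\in\Omega}\pi(k)\ell_t(k)+\sum_{k\in\Omega'}\pi'(k)\ell_t(k)}{\ell_t(\omega)},$$

with both sums restricted to $\omega$-pessimistic parameters. Set $c=\min_{k\in\Omega}\pi(k)/\alpha$ and $\delta=c\eta/16$. A feasible history $h$ is *locked at $\omega$* if $Z^\omega_{|h|}\le2\delta$. For every competitor, $R_\omega(h)\le\delta$ is sufficient for this.

### A.3 Useful Lemmas

**Lemma 1.** *Let $h$ be locked at $\omega\in B$, and let $L=\lceil64\,\underline q^{-|h|/2}/(\eta^2\sqrt c)\rceil$. Under $\mathbb P^\omega(\cdot|h)$, with probability at least $1/2$, there are at most $L$ further plays of actions other than $a$. If $\omega=\hat\omega$, then*

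$$\mathbb P(a_t=a\text{ for all large }t)\ge\tfrac12\,\underline q^{\,|h|+L}.\tag{6}$$

*Proof.* For $m\in\{\theta,\theta'\}$, let $M_t^m=\ell_t(m)/\ell_t(\omega)$. Both processes, and $Z_t^\omega$, are nonnegative $\mathbb P^\omega$-martingales. Since $M_t^\theta\ge\pi(\omega)$, (1) gives $M_t^{m_t}\ge c$.

Call a period $t\ge|h|$ *costly* if $a_t\ne a$ and $Z_t^\omega\le c\eta/2$. In such a period, the model in use gives posterior mass at most $Z_t^\omega/c\le\eta/2$ to $\omega$-pessimistic DGPs. Its posterior mean DGP $\bar q$ therefore satisfies

$$U(a_t,\bar q)\ge U(a,\bar q)\ge(1-\eta/2)(v_\omega+\eta)\ge U(a_t,\omega)+\eta/2.$$

So $\bar q(\cdot|a_t)$ and $q_\omega(\cdot|a_t)$ are at total variation distance at least $\eta/2$. Distributions $p,p'$ at distance $d$ satisfy $\sum_y\sqrt{p(y)p'(y)}\le\sqrt{1-d^2}$. Thus, in a costly period,

$$\mathbb E^\omega\Big[\sqrt{M_{t+1}^{m_t}}\,\Big|\,\text{history before }t\Big]\le(1-\eta^2/8)\sqrt{M_t^{m_t}}.$$

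The nonnegative supermartingale $\sqrt{M_t^\theta}+\sqrt{M_t^{\theta'}}$ is at most $2\underline q^{-|h|/2}$ at $h$. Its conditional expected decrease in each costly period is at least $\eta^2\sqrt c/8$. The expected number of costly periods is therefore at most $L/4$, and there are more than $L$ of them with probability at most $1/4$. By Ville's inequality, $Z_t^\omega$ ever exceeds $c\eta/2=8\delta$ after $h$ with probability at most $1/4$. This proves the first claim.

Let $E_T$ be the event of at most $L$ further plays other than $a$ before time $T$. Since $q^*$ and $\hat\omega$ agree on $a$,

$$\mathbb P(E_T|h)\ge\underline q^L\,\mathbb P^{\hat\omega}(E_T|h)\ge\underline q^L/2.$$

The events $E_T$ decrease in $T$. Letting $T\to\infty$ gives (6). ∎

**Lemma 2.** *Let $D\subseteq B$ and $\pi(D)\ge1/\alpha$. For every competitor, some feasible history is locked at some $j\in D$. If $\pi(D)>1/\alpha$, its length can be bounded independently of the competitor.*

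*Proof.* Let $\mathbb Q=\sum_{j\in D}\pi(j|D)\mathbb Q^j$. Under $\mathbb Q^j$, (3) implies that the $\theta$-modeler eventually plays only $a$. Hence $R_j\to0$ by (5). So the first time $\tau$ at which $\min_{j\in D}R_j\le\delta$ is $\mathbb Q$-a.s. finite. Its law does not depend on the competitor.

The process

$$X_t=\frac{\ell_t(\theta')}{\sum_{j\in D}\pi(j|D)\ell_t(j)}$$

is a $\mathbb Q$-martingale with $X_0=1$, and $\lambda_t\le X_t/\pi(D)$. On the event $G=\{\sup_tX_t\le\alpha\pi(D)\}$, the Bayes factor never exceeds $\alpha$, so the $\theta$-modeler's history is feasible for the switcher.

If $\alpha\pi(D)>1$, Ville's inequality gives $\mathbb Q(G)\ge1-1/(\alpha\pi(D))$. Choose $T$ with $\mathbb Q(\tau>T)$ below this bound. Then $G\cap\{\tau\le T\}$ is nonempty for every competitor.

If $\alpha\pi(D)=1$, it is enough to show that $\mathbb Q(G)>0$. This is clear if $X_t=1$ a.s. for all $t$. Otherwise, at the first date at which $X_t$ is not a.s. equal to 1, it is below 1 with positive probability. By Ville's inequality, it then stays at most 1 with positive probability. ∎

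**Lemma 3.** *Let $h$ be locked at $j$, let $j\to k$, and fix $\delta'>0$. Then $h$ has a bounded extension with $R_k\le\delta'$.*

*Proof.* Work under $\mathbb P^j(\cdot|h)$, and take $L$ from Lemma 1. Let $N_n$ count the outcomes of $a$ in $h$ together with the next $n$ terms of the i.i.d. sequence for $a$. By (5), there is $n_0$, independent of the competitor, such that with probability at least $3/4$,

$$e^{-\Gamma_k(N_n)}\le\delta'\underline q^{\,|h|+L}\quad\text{for all }n\ge n_0.$$

This event meets the event in Lemma 1. On their intersection, $R_k\le\delta'$ at time $|h|+L+n_0$. ∎

**Lemma 4.** *Suppose $\mathcal A=\{a,b\}$. If $h$ is locked at $j$ and $j$ is linked to $k$, then $h$ has a bounded extension locked at $k$.*

*Proof.* Let $\gamma=\ln(2/\delta)$. By the margin of a history we mean the margin of its sample $N_a$.

*Step 1: Balancing.* Given any history and any $\omega\in B$, we can append finitely many outcomes of $b$ so that $F_\omega\le2$. Indeed, let $r=q_\omega(\cdot|b)$. For large $n$, there is an integer vector $N\ge N_b$ with $|N|=n$ and $|N(y)-nr(y)|\le1$ for all $y$. Bounding KL by the chi-square divergence, these counts give

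$$\ln F_\omega=n\,\mathrm{KL}(N/n\,\|\,r)\le|\mathcal Y|/(n\underline q).$$

Call the appended outcomes a *balancing list*. The list does not depend on the competitor.

*Step 2: Returning to $a$.* Any feasible history with $\Gamma_j\ge\gamma$ has a bounded extension, adding only plays of $b$, after which the agent chooses $a$. To find it, supply outcomes from a balancing list for $j$ as long as she chooses $b$. If she has not chosen $a$ when the list ends, then $R_j\le2e^{-\gamma}=\delta$. By Lemma 1, some continuation then has her choose $a$ within $L+1$ periods.

*Step 3: Crossing the link.* Let $J=J_{jk}$ and $\gamma'=\gamma+|J|\ln(1/\underline q)$. Apply Lemma 3 to the arrow $j\to j$ with $\delta'=e^{-\gamma'}$. Since $F_j\ge1$, we reach a history with $\Gamma_j\ge\gamma'$.

Now use Step 2 repeatedly, and answer the successive plays of $a$ by cycling through the outcomes in $J$. By (4), completed cycles raise $\Gamma_j$, and an incomplete cycle lowers it by at most $\gamma'-\gamma$. So $\Gamma_j\ge\gamma$ throughout, and Step 2 remains available. Each completed cycle raises $\Gamma_k$ by at least $\Gamma_k(J)>0$. We thus reach a bounded extension $h'$ with $\Gamma_k\ge\gamma'$.

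*Step 4: Locking at $k$.* From $h'$, answer plays of $a$ by cycling through $J$. Answer plays of $b$ from a balancing list for $h'$ and $k$, of length $n_1$. As before, $\Gamma_k\ge\gamma$ throughout. If the list is exhausted, then $R_k\le\delta$ at that moment. Until then, $F_k\le\underline q^{-|h'|-n_1}$, while $\Gamma_k$ grows at least linearly in the number of completed cycles. In either case, $R_k\le\delta$ within bounded time. ∎

**Lemma 5.** *If $j,k\in B$ are not linked, there are $s\in(0,1)$ and full-support $p'\in S_j$ and $p''\in S_k$ such that*

$$\left(\frac{p'(y)}{p_j(y)}\right)^{s}\left(\frac{p''(y)}{p_k(y)}\right)^{1-s}\ge1\quad\text{for all }y.\tag{7}$$

*Proof.* For $i\in\{j,k\}$, let $\mathcal L_i$ be the set of $x\in\mathbb R^{\mathcal Y}$ such that $x\le\ln(p/p_i)$ coordinatewise for some full-support $p\in S_i$. This set is convex because the logarithm is concave. Let $\mathcal L$ be the convex hull of $\mathcal L_j\cup\mathcal L_k$.

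Suppose that $0$ is not in the closure of $\mathcal L$. Then some vector $N$ satisfies $\sup_{x\in\mathcal L}N\cdot x<0$. Since $\mathcal L$ is closed under decreasing coordinates, $N\ge0$. Full-support distributions are dense in $S_j$ and $S_k$, so $N$ vindicates both $j$ and $k$. This is a contradiction.

Hence there are $s_n\in[0,1]$, $p_n'\in S_j$, and $p_n''\in S_k$ for which the left side of (7) has lower limit at least 1 for every $y$. Pass to a subsequence converging to $(s,p',p'')$. If $s=0$, then $p_n'/p_j\le1/\underline q$ implies $p''\ge p_k$. This gives $p''=p_k$, contradicting $p_k\notin S_k$. Likewise $s\ne1$. Taking limits gives (7), which forces $p'$ and $p''$ to have full support. ∎

## B Proofs of Main Results

### B.1 Proof of Theorem 1

The competitor has finitely many DGPs, so we can decrease $\eta$ until none of them is $\hat\omega$-pessimistic. Then $Z_t^{\hat\omega}$ involves only parameters in $\Omega\setminus\{\hat\omega\}$. By (3), it tends to zero $\mathbb P^{\hat\omega}$-a.s. Some feasible history is therefore locked at $\hat\omega$, and (6) shows that $a$ persists.

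The true model meets the hypothesis because $U(a,q^*)=V(p_{\hat\omega})>v_{\hat\omega}$. If $a$ is a mistake, the true model never recommends it, so $m_t=\theta$ whenever $a_t=a$. ∎

### B.2 Proof of Theorem 2

Lemma 2 gives a history locked at some $j\in K^{\to}$. A chain of fewer than $|\Omega|$ arrows leads from $j$ to $\hat\omega$. Applying Lemma 3 with $\delta'=\delta$ to each arrow gives a history locked at $\hat\omega$, and (6) gives persistence. If $\pi(K^{\to})>1/\alpha$, the length of this history is bounded independently of the competitor. The right side of (6) is then bounded away from zero. ∎

### B.3 Proofs of Theorem 3 and Corollary 1

**Part (i).** Repeat the proof of Theorem 2, using $K$, links, and Lemma 4 in place of $K^{\to}$, arrows, and Lemma 3.

**Part (ii).** Write $[p,i]$ for the DGP that predicts $p$ after $a$ and agrees with parameter $i$ otherwise. The competitor consists of the following DGPs, with a uniform prior that gives each the weight $w$:

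- for each $j\in K$, one DGP $[p_j^0,j]$, where $p_j^0$ has full support and $V(p_j^0)<v_j$;
- for each $j\in K$ and $k\in B\setminus K$, the DGPs $[p'_{jk},j]$ and $[p''_{jk},k]$ from Lemma 5, whose exponent we denote by $s_{jk}$.

All of these weakly prefer $b$, and some do so strictly. So the competitor always recommends $b$.

Consider a period in which $a$ is played, and let $N$ count the earlier outcomes of $a$. The model in use is $\theta$, so $\lambda_t\le\alpha$ and $\pi_t(B)\ge\rho$. Choose a *leader* $i\in B$ with $\pi_t(i)\ge\rho/|B|$. Every DGP of the form $[p,i]$ in the competitor satisfies

$$w\,\ell_t([p,i])\le\alpha\,\ell_t(\theta)\le\alpha\,\frac{|B|}{\rho}\,\pi(i)\,\ell_t(i).$$

The likelihoods of the outcomes of $b$ cancel. With $H=|B|/(\rho w)$, we obtain

$$p^N/p_i^N\le H\alpha\,\pi(i).\tag{8}$$

Let $\kappa=\max_{j,k}1/s_{jk}$, or $\kappa=1$ if $K=B$. Let $c_0=(\underline q/H)^\kappa$, and suppose $\pi(K)<c_0\alpha^{-\kappa}$. We show by induction over plays of $a$ that the leader is never in $K$.

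At the first play, $N=0$. A leader $j\in K$ would give $1\le H\alpha\pi(K)$ by (8), which is false.

Now suppose that $k\notin K$ leads at one play, with sample $N$, and that $j\in K$ leads at the next, with sample $N^+$. The two samples differ by one outcome. Dropping the subscripts $jk$, (8) gives

$$(p'/p_j)^{N^+}\le H\alpha\,\pi(K),\qquad(p''/p_k)^{N^+}\le H\alpha/\underline q.$$

Combining these with (7) yields $1\le H\alpha\,\pi(K)^s/\underline q$. But $\kappa s\ge1$ implies $\pi(K)^s<\underline q/(H\alpha)$, a contradiction. This completes the induction.

Suppose that $a$ is played infinitely often. Then some $k\in B\setminus K$ leads infinitely often, and at those plays $(p''_{\hat\omega k}/p_k)^N\le H\alpha$. The outcomes of $a$ are i.i.d. with law $p_{\hat\omega}\ne p'_{\hat\omega k}$, so $(p'_{\hat\omega k}/p_{\hat\omega})^N\to0$ almost surely. By (7), $(p''_{\hat\omega k}/p_k)^N\to\infty$ almost surely. So $a$ is played infinitely often with probability zero.

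**Part (iii).** Use the competitor $\{[p_j^0,j]\}_{j\in B}$ with prior $\pi(\cdot|B)$, where each $p_j^0$ has full support and $V(p_j^0)<v_j$. It always recommends $b$. As long as only $b$ has been played, $\lambda_t=\pi_t(B)/\pi(B)$. A first play of $a$ would require $m_t=\theta$ and $\pi_t(B)\ge\rho$. Then $\lambda_t>\alpha$, contradicting (1).

**Corollary 1.** If $D\subseteq K$, apply part (i). Otherwise, take $k\in D\setminus K$. A full-support prior close enough to the point mass at $k$ has $\pi(D)\ge1/\alpha$ and satisfies the condition in part (ii). ∎

### B.4 Proofs of Propositions 1 and 2

For Proposition 1, Assumption 1 implies that $u(a,\cdot)$ is not constant. Let $y^+$ be the better outcome of $a$. For $\omega\in B$, every $p\in S_\omega$ has $p(y^+)<p_\omega(y^+)$. So the single observation $y^+$ vindicates every member of $B$, and $K=B$. The rest follows from Theorem 3.

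For Proposition 2(i), let $p=(0.55,0.3,0.15)$. Its mean is $0.3$, so it belongs to $S_\omega$ for both parameters. Also,

$$\sqrt{p_{0.05}\,p_{0.45}}=(0.15,0.3,0.15)\le p.$$

Hence no sample is more likely under both parameters than under $p$. Thus $K=\{0.05\}$, and Theorem 3(ii) applies.

For Proposition 2(ii), Pinsker's inequality shows that the right side of (2) is at least $2(0.2)^2=0.08$. If $j$ is adjacent to $k=x$, the left side is at most the chi-square divergence,

$$\frac{2(0.04)^2}{x(1-2x)}\le\frac{0.0032}{0.045}<0.08.$$

So $K^{\to}=\Omega$, and Theorem 2 applies. ∎

### B.5 Proof of Theorem 4

**Robustness.** Suppose $\pi(\hat\omega)\ge1/\alpha$. As in the last paragraph of the proof of Lemma 2, the $\mathbb Q^{\hat\omega}$-martingale $\ell_t(\theta')/\ell_t(\hat\omega)$ stays at most 1 with positive probability. On that event, $\lambda_t\le\alpha$ for all $t$. Statement (3) also holds for densities. So for some $T$, the event that $\lambda_t\le\alpha$ always and $a_t=a$ for all $t\ge T$ has positive $\mathbb Q^{\hat\omega}$-probability. On this event the switcher acts as a $\theta$-modeler, and $\mathbb P$ has the positive density $\ell_T(q^*)/\ell_T(\hat\omega)$ with respect to $\mathbb Q^{\hat\omega}$. Hence $a$ persists.

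**Removal.** Suppose $\pi(\hat\omega)<1/\alpha$, so that $|\Omega|\ge2$. Write $\hat p=p_{\hat\omega}$. Choose $w,\epsilon\in(0,1)$ with $w(1-\epsilon)^2>\alpha\pi(\hat\omega)$.

For $j\ne\hat\omega$, let $\beta_j=\int\sqrt{p_j\hat p}<1$. Choose $z>1$ with $\zeta:=\min_j(1-z\beta_j)>0$, and define densities

$$g_j=z\sqrt{p_j\hat p}+(1-z\beta_j)\hat p.$$

They satisfy $g_j^2\ge z^2p_j\hat p$ and $g_j\ge\zeta\hat p$. Put

$$w'=\frac{1-w}{3(|\Omega|-1)},\qquad H=\frac{\alpha|\Omega|}{w'\epsilon}.$$

Choose $n_0\ge1$ with $\zeta z^{n_0}>H^2$. Then choose $\xi>0$ so small that

$$(1-\xi)^3z\ge1,\qquad(1-\xi)^{n_0}\ge1-\epsilon,\qquad-\ln(1-\xi)<\min_{j\ne\hat\omega}\mathrm{KL}(\hat p\|p_j).$$

Let $\langle p,i\rangle$ be the DGP that predicts $(1-\xi)p+\xi f$ after $a$ and agrees with $i$ otherwise. Here $f$ is a continuous density with compact support. The competitor puts weight $w$ on $\langle\hat p,\hat\omega\rangle$. For each $j\ne\hat\omega$, it puts weight $w'$ on each of $\langle g_j,j\rangle$, $\langle g_j,\hat\omega\rangle$, and $\langle\hat p,j\rangle$, merging any duplicates.

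Place the support of $f$ where $u(a,\cdot)$ is so low that $a$ is strictly the worst action under all these DGPs. The competitor then never recommends $a$. It is admissible: payoffs are integrable because $\sqrt{p_j\hat p}\le p_j+\hat p$, and each new log-likelihood ratio is bounded in absolute value by a constant plus $\max_j|\ln(p_j/\hat p)|$.

Let *play $n$* be the play of $a$ that follows $n$ earlier plays of $a$, and let $p^{(n)}$ be the likelihood of their outcomes under $p$. Call $i\in\Omega$ *alive* at that play if its posterior is at least $\epsilon/|\Omega|$. Some parameter is always alive. As in (8), if $i$ is alive at play $n$ and $\langle p,i\rangle$ has weight at least $w'$, then

$$(1-\xi)^np^{(n)}\le Hp_i^{(n)}.\tag{9}$$

Suppose that $a$ is played infinitely often. At play $n_0$, some $j\ne\hat\omega$ is alive. Otherwise $\pi_t(\hat\omega)\ge1-\epsilon$, and

$$\lambda_t\ge w(1-\xi)^{n_0}\pi_t(\hat\omega)/\pi(\hat\omega)>\alpha,$$

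contradicting (1).

Next, suppose that $j\ne\hat\omega$ is alive at play $n\ge n_0$ and that $\hat\omega$ is alive at play $n+1$. By (9) and $g_j\ge\zeta\hat p$,

$$(1-\xi)^ng_j^{(n)}\le Hp_j^{(n)},\qquad(1-\xi)^{n+1}\zeta\,g_j^{(n)}\le H\hat p^{(n)}.$$

Multiplying gives $H^2\ge\zeta(1-\xi)^{2n+1}z^{2n}\ge\zeta z^n$, contradicting the choice of $n_0$.

By induction, some parameter other than $\hat\omega$ is alive at every play $n\ge n_0$. So for some $j\ne\hat\omega$, (9) gives $(1-\xi)^n\hat p^{(n)}\le Hp_j^{(n)}$ for infinitely many $n$. By the strong law of large numbers and the last condition on $\xi$, this has probability zero. Hence the competitor removes $a$. ∎
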